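\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ldmin}{\lambda_{\rm min}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\vskip 0.2cm}
\newcommand{\head}[1]{\vskip 0.2cm\noindent{\bf #1}}

\begin{document}

\title{Limiting Minimum Eigenvalue Distribution of a Multipartite Random Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entanglement eigenvalues of a pure state of $k$ parties are its squared overlaps with the product states at which the overlap is stationary. They generalize the eigenvalues of the reduced density matrix of a bipartite state. The limiting distribution of the smallest one is derived for $k\ge3$, for both complex and real random states, in two limits. In the first, the state is Gaussian, $k$ is fixed, and the local dimensions grow proportionally, each tending to a fraction less than one half of their sum. In the second, $k$ grows, the local dimensions are bounded, and the real components of the coefficients are independent with any common centred sub-Gaussian density of bounded variation. In both limits the lowest eigenvalues, suitably rescaled, form a Poisson process. In the complex case the minimum is asymptotically exponential on the scale $1/(\cN D)$, where $\cN$ is the total dimension and $D$ is the degree of the hyperdeterminant. In the real case the law differs from the bipartite one.
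\end{abstract}

\maketitle

\section{Introduction}

Random pure states are the standard model of generic entanglement. For two subsystems of dimension $N$, the entanglement is described by the eigenvalues of the reduced density matrix. The smallest of them, $\ldmin$, is the squared distance to the states of lower Schmidt rank. Majumdar, Bohigas and Lakshminarayan~\cite{MBL} computed its distribution for all $N$, and proved the conjecture~\cite{Znd} that its mean is $1/N^3$ for complex states (see also Edelman~\cite{Edelman}). For large $N$ the complex and real laws become, respectively,
\beq
\Prob[N^3\ldmin\ge\tau]\to e^{-\tau},\qquad
\Prob[N^3\ldmin\ge\tau]\to e^{-\sqrt\tau-\tau/2}.
\label{bip}
\eeq
Unequal dimensions were treated later in~\cite{CLZ,AV}, and non-Gaussian coefficients in~\cite{TV}.

In this paper we ask the same question for three or more parties. Let $\F=\mathbb R$ ($\beta=1$) or $\F=\mathbb C$ ($\beta=2$). Consider $k$ subsystems of dimensions $N_i=n_i+1\ge2$, and put
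\[
m=\sum_i n_i,\qquad \cN=\prod_i N_i .
\]
A state is $\psi=g/\|g\|$, where $g$ is a tensor of $\cN$ coefficients in $\F$ and $\|g\|$ is its Euclidean norm. We regard $g$ as a multilinear form. A product state $x=(x_1,\dots,x_k)$ consists of unit vectors $x_i\in\F^{N_i}$, taken up to phases. It is {\it stationary} if
\beq
g(x_1,\dots,x_{i-1},v,x_{i+1},\dots,x_k)=0\quad\mbox{for all $i$ and all $v\perp x_i$},
\eeq
and its {\it eigenvalue} is then $\lambda=|g(x)|^2/\|g\|^2$. These numbers are the squared singular values of the tensor $\psi$~\cite{WG,Lim,HS}. For two parties of equal dimension they are the Schmidt eigenvalues.

The largest eigenvalue determines the geometric measure of entanglement~\cite{WG}. The smallest one, $\ldmin$, has an equally direct meaning. Suppose that $\F=\mathbb C$ and that $n_i\le m/2$ for all $i$. Then $\ldmin$ vanishes exactly on the zero set of the hyperdeterminant~\cite{GKZ}, which separates degenerate from generic classes of multipartite entanglement~\cite{Miyake}. For almost every state, $\ldmin$ is the squared distance to that set (see Section II).

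Kac--Rice methods have been used to study the mean number of real stationary points~\cite{DH} and the largest eigenvalue~\cite{DM}. For the smallest eigenvalue, general bounds on tubes around algebraic sets~\cite{Demmel,BCL,BL} show that it is unlikely to be very small. They give no estimate in the opposite direction. The bipartite method does not carry over, because no joint density of the eigenvalues is available for $k\ge3$. Moreover, the eigenvalues far outnumber the coefficients that determine them, so they are strongly dependent.

We consider two limits.

\vskip 0.2cm
$\bullet$ {\bf (A) A few large subsystems.} Here $k\ge3$ is fixed, $m\to\infty$, and $n_i/m\to\alpha_i\in(0,1/2)$ for all $i$. The coefficients are independent standard Gaussians in $\F$, so $\psi$ is uniform on the sphere. Equal dimensions are included.

\vskip 0.2cm
$\bullet$ {\bf (B) Many small subsystems.} Here $k\to\infty$ and $N_i\le N_*$ for a fixed $N_*$. The $\beta\cN$ real components of the coefficients are independent, with a fixed common law. This law is sub-Gaussian, has mean $0$ and variance $1/\beta$, and has a density of bounded variation. Gaussian and uniform laws are included.

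\vskip 0.2cm
To state the result, let $H$ be a symmetric $m\times m$ matrix ($H^T=H$) whose diagonal blocks, of sizes $n_1,\dots,n_k$, vanish. Let its other entries above the diagonal be independent standard Gaussians in $\F$, with $\E|H_{ab}|^2=1$. We call this the {\it Gaussian Hessian}. Put $\mu=\E|\det H|^\beta$, and in the complex and real cases respectively let
\beq
D_2=\frac{\mu}{\prod_i n_i!},\qquad
D_1=\sqrt{\frac2\pi}\;\mu\prod_i\frac{\sqrt\pi}{2^{n_i/2}\,\Gamma(N_i/2)} .
\label{D}
\eeq

\begin{theorem}
In each of the limits (A) and (B), and for $\beta=1,2$, the numbers $D_\beta(\cN\lambda)^{\beta/2}$, one for each stationary product state, converge in distribution to a Poisson process of unit intensity on $[0,\infty)$.
\label{main}
\end{theorem}

For the minimum eigenvalue this gives the following laws, in either limit.

\vskip 0.2cm
$\bullet$ {\bf Complex case ($\beta=2$):}
\beq
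\Prob[\cN D_2\,\ldmin\ge\tau]\to e^{-\tau}.
\label{claw}
\eeq
The constant $D_2$ is exactly the degree of the hyperdeterminant (Appendix A). For an $N\times N$ matrix $\cN D_2=N^2\cdot N$, so Eq.~(\ref{claw}) extends both the complex law in Eq.~(\ref{bip}) and its scale $1/N^3$. For $k$ qubits the scale is asymptotic to $e^2/(2^k(k+1)!)$.

\vskip 0.2cm
$\bullet$ {\bf Real case ($\beta=1$):}
\beq
\Prob[\cN D_1^2\,\ldmin\ge\tau]\to e^{-\sqrt\tau}.
\label{rlaw}
\eeq
The factor $e^{-\tau/2}$ of the bipartite law is absent.

\vskip 0.2cm
For a fixed number $k\ge3$ of parties of equal dimension $N$, the scale is $(k-1)^{-kN}N^{O(1)}$ in both cases. Thus a third party makes $\ldmin$ exponentially small, and it removes the repulsion between the lowest eigenvalues.

The closest earlier work in method concerns the spherical $p$-spin glass. Subag~\cite{Subag} developed the second moment method for its critical points. Subag and Zeitouni~\cite{SZ1} proved a Poisson law near the ground state by adding a small independent copy of the Hamiltonian, and we borrow that idea in Section III. The points needed here lie instead at energy zero, where the Hessian has no spectral gap. At such energies, concentration of the number of $p$-spin critical points was proved in~\cite{SZ2} for $p\ge32$. Our main step is to decouple two Hessian determinants for every $k\ge3$, although the two matrices may nearly share parts of their rows. This is done by combining an entropy inequality with hypercontractivity.

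Section II sets up the counting of stationary points. Section III reduces Theorem~\ref{main} to one-point and two-point estimates. These are proved in Section IV for limit (A) and in Section V for limit (B). Section VI concludes. Two appendices contain the moments of the determinant and a local limit theorem.

\section{A random pure state of a multipartite system}

Constants $C,c>0$ may change from line to line, and all estimates are for large $m$. Put $\Lambda=m$ in limit (A) and $\Lambda=e^m$ in limit (B), so that $\cN\le\Lambda^C$. A quantity is {\it negligible} if it is $o(\Lambda^{-C})$ for every $C$.

\head{Local coordinates:} Product states form the manifold $X=\prod_i\F P^{n_i}$. At $x\in X$ choose unit representatives $x_i$ and orthonormal bases of the spaces $x_i^\perp$. For $z=(z_i)\in\bigoplus_i x_i^\perp=\F^m$ write
\beq
G(z)=g(x_1+z_1,\dots,x_k+z_k)=s+J\cdot z+\tfrac12z^THz+\cdots .
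\eeq
We call $(s,J,H)=(s_x,J_x,H_x)$ the {\it jet} at $x$. The diagonal blocks of $H$ vanish by multilinearity. The remaining distinct entries of the jet are values of $g$ on orthonormal product vectors. For Gaussian $g$ they are therefore independent, and $H$ is the Gaussian Hessian.

In this chart the stationary points are the zeros of
\beq
\Phi(z)=\left(\nabla_{z_i}G(z)-\frac{G(z)\,\bar z_i}{1+|z_i|^2}\right)_{i\le k},
\qquad \Phi(0)=J,\qquad D\Phi(0)z=Hz-s\bar z .
\label{Phi}
\eeq
Let $\cJ(s,H)$ be the absolute value of the real determinant of $D\Phi(0)$. It equals $|\det(H-s)|$ for $\beta=1$ and $|\det(H^\dagger H-|s|^2)|$ for $\beta=2$. The Kac--Rice formula states that
\beq
\E\sum_{x\ {\rm stationary}}\phi(s_x,H_x)
=\int_Xdx\int ds\,dH\;P_x(s,0,H)\,\cJ(s,H)\,\phi(s,H)
\label{KR}
\eeq
for $\phi\ge0$ independent of the choice of bases. Here $P_x$ is the density of the jet, defined pointwise by integrating the density of $g$ over an affine subspace. Equation~(\ref{KR}) is the coarea formula on the manifold $\{(g,x):J_x=0\}$, so it does not require Gaussian coefficients (see~\cite{BCSS}). The same formula holds for pairs $(x,y)$, with the joint law of the two jets and the factor $\cJ_x\cJ_y$, on the set of pairs where the functionals $J_x,J_y$ are linearly independent.

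The volumes of $\mathbb CP^n$ and $\mathbb RP^n$ are $\pi^n/n!$ and $\pi^{(n+1)/2}/\Gamma((n+1)/2)$. Hence Eq.~(\ref{D}) reads
\beq
D_\beta=\kappa_\beta\,{\rm vol}(X)\,(\beta/2\pi)^{\beta m/2}\,\mu,
\qquad\kappa_1=\sqrt{2/\pi},\quad\kappa_2=1,
\label{D'}
\eeq
where $\Prob[|s|\le u]\sim\kappa_\beta u^\beta$ as $u\to0$ for a standard Gaussian $s$. Put
\[
w=D_\beta^{-1/\beta},\qquad t_x=(|s_x|/w)^\beta .
\]
Since $\|g\|^2/\cN\to1$ in probability, it suffices to prove that the points $t_x$ become Poisson. For a fixed $T$, call a stationary point {\it low} if $t_x\le T$.

\begin{lemma}
Let $H$ be the Gaussian Hessian and $M=\det(H^\dagger H+m^{-2})^{1/2}$. In both limits $w$ is negligible and $\E M^4\le\Lambda^C\mu^{4/\beta}$. In limit (B), also $\mu\ge(cm)^{\beta m/2}$.
\label{det}
\end{lemma}

The proof is in Appendix A. Each singular value $\sigma$ of $H$ satisfies $(\sigma+|s|)^2\le(1+1/m)(\sigma^2+m|s|^2)$. Therefore $\cJ\le3M^\beta$ at low points.

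\head{Regular points:} Let $L=\Lambda^{C_0}$. Call $H$, or a stationary point with Hessian $H$, {\it regular} if
\beq
\|H\|_{\rm HS}\le C_1m,\qquad|\det H|^\beta\le L\mu,\qquad\|H^{-1}\|\le L,\qquad
\sigma_{\min}(H_{ij})\ge1/L\quad(i\ne j).
\eeq
Here $\sigma_{\min}(H_{ij})$ is the least of the $\min(n_i,n_j)$ singular values of the block $H_{ij}$. At regular low points we have, uniformly,
\beq
\cJ=(1+o(1))\,|\det H|^\beta .
\label{Jreg}
\eeq

\begin{lemma}
The constants $C_0,C_1$ can be chosen so that the following hold.

(i) The event $\Omega=\{\|g\|\le L,\ \sup_x\|H_x\|_{\rm HS}\le C_1m\}$ has probability at least $1-2e^{-m^2}$.

(ii) For the Gaussian Hessian, $\E[M^\beta;\,H\mbox{ not regular}]=o(\mu)$.
\label{reg}
\end{lemma}

\pf (i) Take $C_0$ so large that $L\ge m\cN$. Sub-Gaussianity gives $\Prob[\|g\|>L]\le e^{C\cN-cL^2}\le e^{-m^2}$. Next, $\|H_x\|_{\rm HS}/\sqrt2$ is the norm of an orthogonal projection of $g$ of rank at most $m^2$. So $\|H_x\|_{\rm HS}>C_1m/2$ has probability at most $e^{(C-cC_1^2)m^2}$. Moving each $x_i$ by at most $1/(kL)$ changes the projection by $O(1/L)$ in operator norm. A net of this mesh has at most $e^{Cm^2}$ points, so a union bound proves (i) once $C_1$ is large in terms of $C_0$.

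(ii) Let $a,b$ lie in different blocks. The determinant is a polynomial of degree at most two in $H_{ab}$, with logarithmic derivative $2(H^{-1})_{ab}$. Thus $|(H^{-1})_{ab}|>\ell$ forces $H_{ab}$ to lie within $1/\ell$ of a root, which has probability at most $C/\ell$.

Write $\hat\imath$ for the complement of block $i$. The diagonal blocks of the inverse satisfy
\[
H_{\hat\imath i}\,(H^{-1})_{ii}=-H_{\hat\imath\hat\imath}\,(H^{-1})_{\hat\imath i},
\]
and $H_{\hat\imath i}$ has at least as many rows as columns. Each of $H_{\hat\imath i}$ and $H_{ij}$ has independent Gaussian entries. Its least singular value is below $1/\ell$ with probability at most $Cm/\ell$, by the bound of~\cite{Edelman} for a maximal square submatrix. Outside these events, and when $\|H\|_{\rm HS}\le C_1m$, we obtain $\|H^{-1}\|\le m^3\ell^2$.

Take $\ell^2=L/m^3$, and use Markov's inequality for the determinant. Then $H$ fails to be regular with probability at most $m^5L^{-1/2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{det}, (ii) holds for large $C_0$. \epf

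For two product states $x,y$ we write
\[
a_i=|\langle x_i,y_i\rangle|^2,\qquad b_i=1-a_i,\qquad A_i=\prod_{j\ne i}a_j .
\]
We choose the phases so that $y_i=\sqrt{a_i}\,x_i+\sqrt{b_i}\,e_i$ with a unit vector $e_i\perp x_i$.

\begin{lemma}
Let $\|g\|\le L$ and let $x$ be a regular low point.

(i) If $\|g'\|\le L$ and $\epsilon$ is negligible, then $g+\epsilon g'$ has a stationary point within distance $O(L^2\epsilon)$ of $x$. Its value has modulus $|s_x+\epsilon g'(x)|+O(L^5\epsilon^2)$.

(ii) There is a deterministic $\delta=\Lambda^{-C}$ such that, for every other low point $y$, at least three of the $b_i$ are at least $\delta$.
\label{local}
\end{lemma}

\pf For complex $z$ we have $|G(z)|\le\|g\|e^{|z|^2/2}$. By Cauchy's estimates, $G$ and $\Phi$ have $C^2$ norm $O(L)$ on the unit ball, with an absolute constant. Also $\Phi(0)=0$ and $\|D\Phi(0)^{-1}\|\le2L$. The contraction principle shows that $0$ is the only zero of $\Phi$ in $|z|\le cL^{-2}$. It also gives a zero of the perturbed map with $|z|=O(L^2\epsilon)$. Since $\nabla G(0)=0$, Taylor expansion gives the value in (i).

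For (ii), suppose that $b_j<\eta^2$ except possibly for two indices. Label these $1,2$ with $n_1\le n_2$, and put $z_i=\sqrt{b_i}\,e_i$. By stationarity, the linear form $g(y_1,\cdot,y_3,\dots,y_k)$ has norm $|s_y|$. Replace $y_j$ by $x_j$ for $j\ge3$ and restrict the form to $x_2^\perp$. This gives $|H_{21}z_1|\le|s_y|+2kL\eta$, so $|z_1|\le\Lambda^C(\eta+w)$ by regularity.

Now use stationarity in each slot $j\ne2$, replacing all the remaining factors except $y_2$ by those of $x$. This gives $|H_{j2}z_2|\le\Lambda^C(\eta+w)$ for all $j\ne2$. Since $\|H^{-1}\|\le L$, also $|z_2|\le\Lambda^C(\eta+w)$. If $\eta$ is a sufficiently large negative power of $\Lambda$, then $y$ lies in the ball in which $x$ is the only stationary point. \epf

A regular low point is a nondegenerate zero of $\Phi$. After clearing denominators, Eq.~(\ref{Phi}) consists of $\beta m$ real equations of degree at most $k+1$. B\'ezout's theorem in a generic chart shows that there are at most $(k+1)^{\beta m}$ regular low points. Consequently $\Omega^c$ contributes $o(1)$ to the expected number of such points, and of pairs of them.

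\head{Two product states:} Let $V(x,y)$ be the Gram determinant of the $2(m+1)$ functionals $s_x,J_x,s_y,J_y$.

\begin{lemma}
Order the parties so that $b_1\ge b_2\ge\cdots$, and put $h=1-\prod_{j\ge3}a_j\ge b_3$. Then
\beq
V=V_0\prod_i(1-A_i)^{n_i-1},\qquad 1-A_i\ge h,\qquad V_0\ge b_3^{12}\,h^{k-1}.
\eeq
Here $V_0=\det(I-OO^\dagger)$, where $O$ is a $(k+1)\times(k+1)$ matrix. Each entry of $O$ is bounded by a product of at least $k-2$ of the numbers $\sqrt{a_i}$.
\label{gram}
\end{lemma}

\pf By continuity we may assume $0<a_i<1$. Put $E_i=\{x_i,e_i\}^\perp$. Decompose the tensor product into orthogonal {\it sectors}, according to which slots lie in $E_i$ and which in ${\rm span}(x_i,e_i)$.

The sector in which only slot $i$ lies in $E_i$ contains $n_i-1$ pairs of components of $J_x,J_y$. Each pair has inner product $\sqrt{A_i}$, which gives the factor $(1-A_i)^{n_i-1}$. The ordering implies $A_i\le1-h$.

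The remaining functionals correspond to two orthonormal families $u_0,\dots,u_k$ and $v_0,\dots,v_k$. Here $u_0=\bigotimes x_j$ and $v_0=\bigotimes y_j$. The vector $u_i$ is obtained from $u_0$ by putting $e_i$ in slot $i$. The vector $v_i$ is obtained from $v_0$ by putting $-\sqrt{b_i}\,x_i+\sqrt{a_i}\,e_i$ there. With $q=\prod\sqrt{a_i}$ and $\gamma_i=\sqrt{b_i/a_i}$, their matrix of inner products is
\[
O=q\,(1,\gamma)^T(1,-\gamma)+{\rm diag}(0,q/a_1,\dots,q/a_k).
\]
For $i\ge2$ we have $(q/a_i)^2\le1-h$. Thus $O$ differs by rank at most two from a matrix of squared norm at most $1-h$. All but two eigenvalues of $I-OO^\dagger$ are therefore at least $h$.

The least eigenvalue is the least squared distance from a unit vector of ${\rm span}(v_j)$ to ${\rm span}(u_j)$. Suppose first that $k=3$. The orthogonal complement of ${\rm span}(u_j)$ has the basis $e_1e_2e_3$, $x_1e_2e_3$, $e_1x_2e_3$, $e_1e_2x_3$. In this basis the first component of $v_0$ is $\sqrt{b_1b_2b_3}$. The vector $v_j-v_0/\gamma_j$ has just one nonzero component, equal to $-\sqrt{b_1b_2b_3}/b_j$, along the basis vector containing $x_j$. Hence $V_0=(b_1b_2b_3)^2$. As all eigenvalues are at most one, the least is at least $b_3^6$.

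For general $k$, ${\rm span}(u_j)$ is contained in its three-party version tensored with the whole space of the other parties. Expand a vector of ${\rm span}(v_j)$ in a product basis of those other parties that is adapted to $y$. Each coefficient lies in the three-party version of ${\rm span}(v_j)$. So the bound $b_3^6$ persists, and the lemma follows. \epf

The joint density of $(s_x,J_x,s_y,J_y)$ is at most $\Lambda^C(\beta/2\pi)^{\beta m}V^{-\beta/2}$. In limit (A) this is the formula for a Gaussian density. In limit (B) it follows from a standard consequence of the geometric Brascamp--Lieb inequality~\cite{Ball}: if each factor of a product of probability densities on $\mathbb R$ is at most $K$, then its integral over any affine subspace of codimension $d$ is at most $(\sqrt e\,K)^d$.

Insert this in the pair version of Eq.~(\ref{KR}), and use Eqs.~(\ref{D'}) and (\ref{Jreg}). For any set ${\cal U}$ of pairs on which $V>0$, we obtain
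\beq
\E\,\#\{(x,y)\in{\cal U}:\ x,y\mbox{ regular and low}\}\le\Lambda^C\,\big\langle V^{-\beta/2}\,{\bf1}_{\cal U}\big\rangle .
\label{crude}
\eeq
The brackets denote the average over independent uniform $x,y\in X$. Under this average the $a_i$ are independent, with laws ${\rm Beta}(\beta/2,\beta n_i/2)$.

\head{Distance to degenerate states:} We justify the interpretation given in the introduction; it is not needed for the theorem. Let $\F=\mathbb C$, and let $Z$ be the set of tensors with $s_x=J_x=0$ for some $x$. When all $n_i\le m/2$, this is the hyperdeterminant hypersurface~\cite{GKZ}. Subtracting from $\psi$ its component along a stationary product state shows that ${\rm dist}(\psi,Z)^2\le\ldmin$.

Conversely, let $\chi\in Z$ be nearest to $\psi\notin Z$. The tangent cone of $Z$ at $\chi$ is a complex cone of codimension one orthogonal to $\psi-\chi$. It therefore equals $(\psi-\chi)^\perp$. So $\psi$ lies on a complex line determined by $\chi$, and singular points $\chi$ account only for a null set of states. At a smooth point, the biduality theorem~\cite{GKZ} says that the normal is spanned by a product state at which $\chi$ has $s=J=0$. That product state is stationary for $\psi$, with eigenvalue $\|\psi-\chi\|^2$.

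\section{The Poisson limit}

Call a pair $x,y$ {\it far} if $\max_ia_i\le m^{-3/4}$ in limit (A), or if $\sum_ib_i\ge\sqrt k$ in limit (B). In either case $\prod_ia_i\to0$ uniformly over far pairs.

\begin{proposition}
Fix $T$ and a bounded measurable function $\phi\ge0$ supported in $[0,T]$. In both limits:

(a) With probability tending to one every low point is regular. Moreover $\E\sum_{x\ {\rm regular}}\phi(t_x)\to\int\phi$.

(b) The expected number of pairs of distinct regular low points that are not far tends to zero.

(c) $\limsup\E\sum\phi(t_x)\phi(t_y)\le(\int\phi)^2$, where the sum is over ordered far pairs of regular points.
\label{prop}
\end{proposition}

\noindent{\it Proof of Theorem~\ref{main} from Proposition~\ref{prop}.} Let $I$ be a finite union of bounded intervals, of total length $|I|$. Let $\xi(g)$ be the number of stationary points of $g$ with $t_x\in I$. Fix $r,T>0$ and put $\tilde g=g+rw\,g'$, where $g'$ is an independent standard Gaussian tensor.

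Shifting a density of bounded variation by $u$ changes it by $O(|u|)$ in $L^1$. Hence the total variation distance between the laws of $g$ and $\tilde g$ is $O(r\cN w)=o(1)$.

By Lemma~\ref{local}, with probability tending to one the regular low points of $g$ continue to distinct stationary points of $\tilde g$. Their new rescaled values are
\[
|s_x/w+r\,g'(x)|^\beta+o(1).
\]
By (a) the number of these points is tight, and by (b) they are pairwise far with probability tending to one. Given $g$, the Gaussians $g'(x)$ are thus asymptotically independent. The continuation of $x$ falls in $I$ with probability $\phi_r(t_x)+o(1)$, where
\[
\phi_r(t)=\Prob\big[\,|t^{1/\beta}+r\zeta|^\beta\in I\,\big]
\]
and $\zeta$ is a standard Gaussian in $\F$.

Lebesgue measure on $\F$ is invariant under convolution with a probability measure, and $|\cdot|^\beta$ maps it to a multiple of $dt$. Therefore $\int_0^\infty\phi_r=|I|$. Also $\sup\phi_r\le C|I|r^{-\beta}$. Let $\Sigma$ be the sum of $\phi_r(t_x)$ over the regular low points. Parts (a)--(c) give
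\[
\E\Sigma\to\int_0^T\phi_r,\qquad\limsup{\rm Var}\,\Sigma\le\int\phi_r^2\le C|I|^2r^{-\beta}.
\]
By Le Cam's inequality, a sum of independent indicators with these probabilities is within total variation $\Sigma\sup\phi_r$ of a Poisson variable of mean $\Sigma$. Let $m\to\infty$, then $T\to\infty$, then $r\to\infty$. The number of continued points in $I$ converges to a Poisson variable of mean $|I|$.

This number is at most $\xi(\tilde g)$. Hence every subsequential limit of $\xi(g)$ stochastically dominates that Poisson variable. By (a) and Fatou's lemma, such a limit has mean at most $|I|$. The two laws must therefore coincide.

In particular the probability of no point in $I$ tends to $e^{-|I|}$, while the expected number of regular points in $I$ tends to $|I|$. These two properties, for all such $I$, imply convergence of the regular points to the Poisson process by Kallenberg's criterion~\cite{Kal}. By (a), the same holds for all stationary points. \epf

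\section{A few large subsystems}

This section proves Proposition~\ref{prop} in limit (A). Part (a) follows at once from Eqs.~(\ref{KR}), (\ref{D'}), (\ref{Jreg}) and Lemma~\ref{reg}(ii), since $s,J,H$ are independent Gaussians and $\cJ\le3M^\beta$.

The condition $\alpha_i<1/2$ enters through the equations
\beq
n_i=p_i\sum_{j\ne i}p_j,\qquad p_i>0 .
\label{scale}
\eeq
The gradient of the strictly convex function $\sum_{i<j}e^{u_i+u_j}$ is a diffeomorphism from $\mathbb R^k$ onto the interior of the cone generated by the sums of two distinct coordinate vectors. That interior is $\{\nu:0<\nu_i<\frac12\sum_j\nu_j\}$. Thus Eq.~(\ref{scale}) has a solution, and each $p_i/\sqrt m$ has a positive limit.

\head{Pairs that are not far:} By Lemma~\ref{local}(ii) and the remark after it, we may assume that three of the $b_i$ are at least $\delta$. Then $V_0\ge\Lambda^{-C}$ by Lemma~\ref{gram}. Put $\omega_i=b_i/(1-A_i)$. The right side of Eq.~(\ref{crude}) is at most
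\beq
\Lambda^C\int_{\max a_i>m^{-3/4}}\ \prod_i\omega_i^{\beta(n_i-1)/2}\,(a_ib_i)^{\beta/2-1}\,da_i .
\label{nearA}
\eeq
For $i\ne j$ we have $A_i\le a_j$, and hence $\omega_i\omega_j\le1$. With cyclic indices, and because $k\ge3$,
\[
1-A_i\ge1-a_{i+1}a_{i+2}\ge\sqrt{(1-a_{i+1}^2)(1-a_{i+2}^2)},
\qquad\mbox{so}\qquad\prod_i\omega_i\le\prod_i\frac1{1+a_i}.
\]
Solve Eq.~(\ref{scale}) with $n_i-1$ in place of $n_i$, and call the solution $p_i'$. Since $p_i'p_j'\ge cm$,
\[
\prod_i\omega_i^{n_i-1}=\prod_{i<j}(\omega_i\omega_j)^{p_i'p_j'}\le\prod_i(1+a_i)^{-cm}.
\]
The expression (\ref{nearA}) is therefore at most $\Lambda^Ce^{-cm^{1/4}}$. This proves (b).

\head{Conditioning on a few rows:} Let $H$ be the Gaussian Hessian and $F=|\det H|^\beta/\mu$, so that $\E F=1$. Mark one index in each block. An entry belongs to the {\it corner}, the {\it border} or the {\it core} according as two, one or none of its indices are marked.

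The border entries whose unmarked index lies in block $j$ form an $(n_j-1)\times(k-1)$ matrix $B_j$. Let $\Delta$ consist of the corner together with the matrices
\[
\Delta_j=(B_j^\dagger B_j)^{1/2}-\sqrt{n_j}\,I,\qquad j=1,\dots,k .
\]
It takes values in a real vector space whose dimension depends only on $k$ and $\beta$.

A change of orthonormal basis among the unmarked indices of block $j$ preserves both $F$ and the law of the core. When averaging over the core, we may thus replace $B_j$ by the matrix with top block $\sqrt{n_j}\,I+\Delta_j$ and zeros below. Therefore
\beq
\E_{\rm core}F=f(\Delta)=\|{\cal P}(\Delta)\|_{L^\beta}^\beta ,
\eeq
where ${\cal P}$ is a polynomial of degree at most $2k$ with coefficients in the Banach space $L^\beta$ of functions of the core.

\begin{lemma}
As $m\to\infty$, $f\to1$ uniformly on bounded sets. Moreover $f(\Delta)\le C(1+|\Delta|)^{4k}$.
\label{rows}
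\end{lemma}

\pf By Jensen's inequality and Lemma~\ref{det}, $\E F\ln F\le\ln\E F^2\le C\ln m$. Let $n=\min_in_i$. For $l\le n$, let ${\cal I}_l$ be the set of corner and border entries obtained by marking the $l$-th index of every block. Each independent entry of $H$ belongs to at most two of these sets.

Shearer's inequality for relative entropy with respect to a product measure~\cite{MT} then says that the relative entropies of the marginals on the ${\cal I}_l$ sum to at most twice the full relative entropy. Apply it to the measure with density $F$ relative to the law of $H$. By symmetry,
\[
n\,\E f\ln f\le2\,\E F\ln F\le C\ln m .
\]
Pinsker's inequality gives $\E|f(\Delta)-1|\to0$.

By the central limit theorem, $\Delta$ converges in law to a Gaussian vector of full support. Hence every fixed open ball contains points, depending on $m$, at which $f=1+o(1)$. Choose such points close to a fixed set of interpolation nodes for polynomials of degree $2k$. Lagrange interpolation shows that the coefficients of ${\cal P}$ are bounded in norm. This gives the growth bound, and also equicontinuity of $f$ on bounded sets. Uniform convergence follows. \epf

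Uniform convergence is needed because the corner can have a singular law after conditioning on a second stationary point.

\head{Far pairs:} Put $\rho=m^{-3/8}$, so that $\sqrt{a_i}\le\rho$ and $A_i\le m^{-3/2}$. By Lemma~\ref{gram} and its proof, $V\to1$, and the covariance of $(s_x,J_x,s_y,J_y)$ is $I+o(1)$ in operator norm. Let $\hat F$ be $F$ times the indicator of regularity. By the pair version of Eq.~(\ref{KR}), part (c) will follow from
\beq
\E\big[\hat F(H_x)\hat F(H_y)\,\big|\,J_x=J_y=0,\ s_x,s_y\big]\le1+o(1),
\label{goal}
\eeq
uniformly over far pairs and over $|s_x|,|s_y|\le T^{1/\beta}w$.

Use the same basis of $E_i=\{x_i,e_i\}^\perp$ at $x$ and at $y$, and mark the one remaining direction in each block. The two cores belong to sectors with two slots in the spaces $E_i$. They are therefore independent of both corners, both borders, and the conditioning variables. Corresponding entries of their $(i,j)$ blocks have correlation $\prod_{l\ne i,j}\sqrt{a_l}\le\rho$, and different such pairs are independent.

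For standard Gaussian vectors $Y,Y'$ coupled in this way, hypercontractivity in its two-function form~\cite{OD} states that $\E\,u(Y)v(Y')\le\|u\|_{1+\rho}\|v\|_{1+\rho}$. Since $\hat F\le\min(F,L)$, this gives
\beq
\E_{\rm cores}\,\hat F(H_x)\hat F(H_y)\le L^{2\rho}\,\big[f(\Delta_x)f(\Delta_y)\big]^{1/(1+\rho)} .
\label{hyper}
\eeq
Here $L^{2\rho}\to1$, because $L$ is a fixed power of $m$.

It remains to check that $\Delta_x$ and $\Delta_y$ have bounded moments of every order under the conditioning. Each corner is Gaussian, with covariance at most $I$ and mean $O(w)$.

The columns of the border matrix $B_j$ at $x$ are the restrictions to $E_j$ of forms $g(u,\cdot)$. Here $u$ runs over the orthonormal vectors obtained from $\bigotimes_{l\ne j}x_l$ by replacing one $x_i$ with $e_i$. In this sector, the conditioning says that the forms given by $\bigotimes_{l\ne j}x_l$ and $\bigotimes_{l\ne j}y_l$ vanish. Each $u$ is orthogonal to the first of these vectors and has inner product at most $\rho$ with the second. The two vectors themselves have inner product at most $\rho$.

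The rows of $B_j$ are thus independent centred Gaussians with covariance $I+O(\rho^2)$. As $m\rho^2=m^{1/4}$, we have $B_j^\dagger B_j-n_jI=O(\sqrt m)$ in every $L^p$. Hence $\Delta_j=O(1)$ in every $L^p$. The same argument applies at $y$.

By Lemma~\ref{rows}, the conditional mean of the right side of Eq.~(\ref{hyper}) tends to one. This proves Eq.~(\ref{goal}), and completes limit (A).

\section{Many small subsystems}

We now prove Proposition~\ref{prop} in limit (B), where $k\le m\le N_*k$.

For uniform $y$ we have $\Prob[b_i\le u]\le Cu^{\beta n_i/2}$, and hence $\langle e^{-\theta b_i}\rangle\le C\theta^{-\beta n_i/2}$. Let $S$ be the sum of the $b_i$ with two given indices omitted. Let $m'\ge m-2N_*$ be the corresponding sum of the $n_i$. Markov's inequality with $\theta=m/u$ gives
\beq
\Prob[S\le u]\le C^m\,(u/m)^{\beta m'/2}.
\label{small}
\eeq

\head{Pairs that are not far:} As before, we may assume that three of the $b_i$ are at least $\delta$. Omit the two largest $b_i$ from $S$; there are at most $k^2$ choices of their positions. Then $\delta\le S\le\sqrt k$. Lemma~\ref{gram} gives $V\ge\delta^{12}h^m$, with $h\ge1-e^{-S}\ge\frac12\min(S,1)$.

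By Eq.~(\ref{small}), a range $u/2<S\le u$ with $\delta\le u\le2\sqrt k$ contributes to Eq.~(\ref{crude}) at most
\[
\Lambda^C\min(u,1)^{-\beta m/2}\,(u/m)^{\beta m'/2}
\le\Lambda^C\,\delta^{-\beta N_*}\,(2\sqrt k/m)^{\beta m'/2}\le\Lambda^Cm^{-cm}.
\]
This is negligible, and $O(m)$ such ranges suffice. Part (b) follows.

\head{Localized points:} Call $x$ {\it spread} if it is far from each of the $\cN$ product states of the coordinate basis. By Eq.~(\ref{small}), the points that are not spread occupy a negligible fraction of $X$.

On $\Omega$, the arithmetic--geometric mean inequality and Lemma~\ref{det} give $\cJ\le(Cm)^{\beta m/2}\le\Lambda^C\mu$ at every low point. The density of $(s_x,J_x)$ is at most $C^m$, by the section bound quoted in Section II. So Eqs.~(\ref{KR}) and (\ref{D'}) show that the expected number of low points that are not spread, counted on $\Omega$, is negligible.

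Each product vector defining the jet at $x$ agrees with $x$ in all but at most two slots. For a far pair, such a vector at $x$ and one at $y$ therefore have inner product at most $e^{-(\sqrt k-4)/2}$. In particular $V\to1$. By Eq.~(\ref{crude}), far pairs containing a point that is not spread also make a negligible contribution.

\head{Spread points:} If $x$ is spread, each coefficient of $g$ enters each entry of the jet with a weight of modulus at most $e^{-(\sqrt k-2)/2}$. We use the following local limit theorem, proved in Appendix B.

\begin{lemma}
Let $\eta_l$ be at most $e^{Cm}$ independent real variables with a fixed bounded sub-Gaussian density, of mean zero and variance one. Let $U=\sum_l\eta_lv_l\in\mathbb R^d$, with $d\le m^3$. Suppose that $\max_l|v_l|\le\epsilon$ and $\|\sum_lv_lv_l^T-I\|\le\epsilon$, where $\epsilon\le m^{-10}$. Then the density of $U$ is $(1+o(1))(2\pi)^{-d/2}e^{-|u|^2/2}$, uniformly for $|u|\le m^2$ and over all such vectors $v_l$.
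\label{llt}
\end{lemma}

After multiplication by $\sqrt\beta$, the lemma applies to the real components of the jet at a spread point. It also applies to the two jets of a far pair of spread points. Its range includes all jets with $J=0$, $|s|\le T^{1/\beta}w$ and $\|H\|_{\rm HS}\le C_1m$.

In Eq.~(\ref{KR}) and its pair version, we may therefore replace the density by a standard Gaussian one, at the cost of a factor $1+o(1)$. The one-point integral is then evaluated by Eqs.~(\ref{D'}), (\ref{Jreg}) and Lemma~\ref{reg}, which gives (a). The two-point integrand factorizes, which gives (c). This completes the proof of Proposition~\ref{prop}, and of Theorem~\ref{main}.

\section{Conclusion}

In the limits (A) and (B), we have determined the joint limiting law of the lowest entanglement eigenvalues of a multipartite random state. The complex bipartite law of~\cite{MBL} persists once $N^3$ is read as the dimension of the Hilbert space times the degree of the hyperdeterminant. The real law changes. In both cases the lowest levels are Poisson, despite the strong dependence among all the eigenvalues. For many small subsystems, neither the law nor its scale depends on the distribution of the coefficients within the class considered.

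The restriction on the $\alpha_i$ reflects a change of behaviour. Suppose that $\alpha_1>1/2$ in the Gaussian setting of (A). At a stationary point $|s|=\|g(\cdot,x_2,\dots,x_k)\|$. With probability tending to one, this norm is $O(\sqrt m)$-Lipschitz in $(x_2,\dots,x_k)$, by the usual net bound on $\sup_x|g(x)|$. An $\eta$-net of those variables has at most $(C/\eta)^{\beta(m-n_1)}$ points. At each of them the norm is below $C\eta\sqrt m$ with probability at most $(C'\eta)^{\beta n_1}$. A small fixed $\eta$ then gives $\cN\ldmin\ge cm$ with probability tending to one, so $\ldmin$ is no longer exponentially small.

Theorem~\ref{main} gives convergence in distribution. We have not proved convergence of the mean of $\ldmin$, which would require control of very rare states. Non-Gaussian coefficients in limit (A), and the simultaneous growth of $k$ and the $N_i$, are also not covered.

\appendix

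\section{Moments of the determinant}

This appendix identifies $D_2$ and proves Lemma~\ref{det}.

\head{The second moment:} Call a permutation $\pi$ of the $m$ indices {\it admissible} if $a$ and $\pi(a)$ always lie in different blocks. Two admissible permutations give the same monomial of $\det H$ exactly when they differ by reversing cycles. Suppose there are $c_2$ cycles of length two and $c_3$ longer cycles. The monomial then has coefficient $\pm2^{c_3}$, and in the complex case it has squared norm $2^{c_2}$. Distinct monomials are orthogonal in that case. Thus, for $\beta=2$,
\beq
\E|\det H|^2=\sum_{\pi\ {\rm admissible}}2^{{\rm cycles}(\pi)}.
\label{cycles}
\eeq
Let ${\cal A}$ be the $k\times k$ matrix with entries $z_i(1-\delta_{ij})$, and let ${\sf e}_j$ be the elementary symmetric polynomials. The exponential formula for cycles (a case of the master theorem of~\cite{FZ}) gives
\[
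\sum_{n_1,\dots,n_k}D_2\,z_1^{n_1}\cdots z_k^{n_k}
=\exp\Big(2\sum_{l\ge1}\frac{{\rm Tr}\,{\cal A}^l}{l}\Big)=\det(I-{\cal A})^{-2}
=\Big(1-\sum_{j=2}^k(j-1)\,{\sf e}_j(z)\Big)^{-2}.
\]
This is the generating function of the degree of the hyperdeterminant~\cite{GKZ}. For qubits, Eq.~(\ref{cycles}) is a sum over derangements. Its exponential generating function is $e^{-2z}/(1-z)^2$, so $D_2\sim e^{-2}(k+1)!$.

In the real case, the projection of $\det H$ onto Hermite polynomials of degree $m$ has squared norm equal to the right side of Eq.~(\ref{cycles}). In both cases, therefore, $\E|\det H|^2$ is at least the number of admissible permutations.

\head{Limit (B):} An admissible permutation exists, namely the cyclic shift by $\max_in_i$. Each index has at least $m-N_*$ allowed images. By M.~Hall's bound on systems of distinct representatives~\cite{LW}, there are at least $(m-N_*)!\ge(cm)^m$ admissible permutations.

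A polynomial of degree $m$ in Gaussian variables satisfies $\|\cdot\|_2\le C^m\|\cdot\|_1$, by hypercontractivity~\cite{OD}. Hence $\mu\ge(cm)^{\beta m/2}$, and $w$ is negligible by Eq.~(\ref{D}). Finally $M^2\le(1+\|H\|_{\rm HS}^2/m)^m$, so $\E M^4\le(Cm)^{2m}\le\Lambda^C\mu^{4/\beta}$.

\head{Limit (A):} Let $p_i$ solve Eq.~(\ref{scale}). Consider the $m\times m$ matrix with entries $p_ip_j/(n_in_j)$ in each off-diagonal block $(i,j)$ and zeros elsewhere. It is doubly stochastic, so its permanent is at least $m!/m^m\ge e^{-m}$ by the Egorychev--Falikman theorem~\cite{LW}. Consequently
\beq
\E|\det H|^2\ge R:=e^{-m}\prod_i(n_i/p_i)^{2n_i}.
\label{lower}
\eeq
We claim the matching upper bound
\beq
\E M^4\le m^CR^2 .
\label{upper}
\eeq
We use the Grassmann duality for moments of determinants, as in~\cite{BH}. Since $H^\dagger=\bar H$,
\[
M^2=\det\begin{pmatrix}H&m^{-1}I\\-m^{-1}I&\bar H\end{pmatrix}.
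\]
Thus $M^4$ is a Berezin integral of an exponential, with eight anticommuting variables $\theta_a^1,\dots,\theta_a^8$ for each index $a$. For each $a$, the exponent contains four monomials $\pm m^{-1}\theta_a^\sigma\theta_a^\nu$. For $a<b$ in different blocks it contains
\[
H_{ab}\sum_{\sigma\le4}\pm\,\theta_a^\sigma\theta_b^{\sigma'}+\bar H_{ab}\sum_{\sigma>4}\pm\,\theta_a^\sigma\theta_b^{\sigma'},
\]
where $\sigma\mapsto\sigma'$ exchanges each variable with its conjugate partner.

Averaging over $H_{ab}$ replaces this expression by $\sum\pm\,\theta_a^\sigma\theta_a^\nu\theta_b^{\sigma'}\theta_b^{\nu'}$. The sum is over all $\sigma<\nu$ if $\beta=1$, and over $\sigma\le4<\nu$ if $\beta=2$. The signs do not depend on $a,b$. With $Q_i^{\sigma\nu}=\sum_{a\in{\rm block}\ i}\theta_a^\sigma\theta_a^\nu$, the averaged exponent is a sum of terms $\pm Q_i^{\sigma\nu}Q_j^{\sigma'\nu'}$ with $i<j$.

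Decouple each term with its own standard complex Gaussian $\zeta$, using
\[
e^{\pm Q_iQ_j}=\E\exp\Big(\sqrt{p_j/p_i}\;\zeta\,Q_i\pm\sqrt{p_i/p_j}\;\bar\zeta\,Q_j\Big).
\]
The Berezin integral now factorizes over the indices $a$, and we obtain
\[
\E M^4=\pm\,\E\prod_i{\rm Pf}(W_i+W_0)^{n_i}.
\]
The matrices $W_i$ and $W_0$ are antisymmetric of size $8$. Write $\|W\|^2=\sum_{\sigma<\nu}|W_{\sigma\nu}|^2$. The deterministic part has $\|W_0\|=2/m$.

Let $Y_i$ be the sum of $|\zeta|^2$ over the variables attached to pairs containing $i$. Let $Y=\frac12\sum_iY_i$ be the sum over all the variables, whose number is at most $14k^2$. By the Cauchy--Schwarz inequality and Eq.~(\ref{scale}), $\|W_i\|^2\le(n_i/p_i^2)Y_i$. Since $n_i/p_i^2$ is bounded below,
\[
\|W_i+W_0\|^2\le(1+1/m)\,(n_i/p_i^2)\,(Y_i+1).
\]
The singular values of an antisymmetric matrix come in pairs, so $|{\rm Pf}\,W|\le(\|W\|^2/4)^2$. The weighted arithmetic--geometric mean inequality then gives
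\[
\prod_i|{\rm Pf}(W_i+W_0)|^{n_i}
\le e^2\prod_i\Big(\frac{n_i}{p_i}\Big)^{4n_i}\Big(\frac{Y_i+1}{4n_i}\Big)^{2n_i}
\le e^2\Big(\frac{Y+k/2}{2m}\Big)^{2m}\prod_i\Big(\frac{n_i}{p_i}\Big)^{4n_i}.
\]
The variable $Y$ has a Gamma law of fixed shape, so $\E(Y+k/2)^{2m}\le m^C(2m/e)^{2m}$. This proves Eq.~(\ref{upper}).

We have $|\det H|\le M$, and H\"older's inequality gives $\E|\det H|\ge(\E|\det H|^2)^{3/2}(\E|\det H|^4)^{-1/2}$. Equations~(\ref{lower}) and (\ref{upper}) therefore imply $\mu=m^{O(1)}R^{\beta/2}$, and hence $\E M^4\le m^C\mu^{4/\beta}$. With $P=\sum_ip_i$, Stirling's formula yields
\beq
D_\beta^{2/\beta}=m^{O(1)}\prod_i\Big(\frac{P-p_i}{p_i}\Big)^{n_i}
=m^{O(1)}\prod_{i<j}\Big(\frac{(P-p_i)(P-p_j)}{p_ip_j}\Big)^{p_ip_j}.
\eeq
Because $k\ge3$, each ratio in the last product is at least $1+c$. So $w$ is exponentially small, which completes the proof of Lemma~\ref{det}. For equal dimensions the product is $(k-1)^m$.

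\section{The local limit theorem}

We prove Lemma~\ref{llt} by Cram\'er's method of exponential tilting.

By the Cauchy--Binet formula, some $d$ of the vectors $v_l$ form a basis whose determinant has modulus at least $e^{-Cm^4}$. Removing them changes $\sum v_lv_l^T$ by at most $d\epsilon^2$. We can therefore choose a second such basis, disjoint from the first, and the remaining vectors still satisfy $\sum v_lv_l^T\ge I/2$. In particular the density of $U$, defined by integration over affine subspaces, is the convolution of a bounded function with an integrable one. It is thus continuous.

Fix $u$ with $|u|\le m^2$, and tilt the law by $e^{u\cdot U}$. The $\eta_l$ remain independent, with tilting parameters $u\cdot v_l=o(1)$. For complex $\theta$ with $|\theta|\le2m^3$, Taylor expansion of the cumulant generating functions gives
\[
\ln\E e^{\theta\cdot U}=\tfrac12\,\theta\cdot\theta+O(\epsilon m^9)=\tfrac12\,\theta\cdot\theta+o(1).
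\]
So the original density at $u$ is $e^{-|u|^2/2+o(1)}$ times the tilted density at $u$. Also, the tilted characteristic function of $U-u$ equals $e^{-|\xi|^2/2+o(1)}$ for $|\xi|\le m^3$. This region contributes $(1+o(1))(2\pi)^{-d/2}$ to the Fourier inversion formula.

It remains to bound the region $|\xi|>m^3$. The tilted densities of the $\eta_l$ are bounded in $L^2$, and they all dominate a fixed multiple of one fixed density. Their characteristic functions therefore satisfy
\[
\int|\varphi_l|^2\le C,\qquad|\varphi_l(t)|\le e^{-c\min(t^2,1)} .
\]
For $|\xi|\ge m^3$, the product of the factors $|\varphi_l(v_l\cdot\xi)|$ outside the two bases is at most $e^{-cm^6}$. Indeed, the second bound decreases along rays, and $|v_l\cdot\xi|\le1$ when $|\xi|=m^3$. By the Cauchy--Schwarz inequality, the product over the two bases has integral at most $e^{Cm^4}$. The region thus contributes at most $e^{Cm^4-cm^6}=o((2\pi)^{-d/2})$, which proves the lemma.

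\end{document}
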